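# A Short Proof of Linear Convergence for BFGS-ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider BFGS-ADMM, the quasi-Newton method of Li, Gong, Freris, Voulgaris and Stipanović for minimizing a sum of smooth, strongly convex costs and a convex regularizer over a network. We give a short proof of its global linear convergence. The dual error is represented by a vector in the primal space, the primal update is multiplied by one test vector, and two squares are completed. The argument has no tuning constants and uses nothing about the BFGS matrices beyond eigenvalue bounds. It yields the original contraction inequality, in the same norm, with a rate at least as good and for a wider range of parameters. The original rate formula needs two misprints corrected and must be assumed positive. Two-agent examples show that each of these amendments is necessary.

## I. INTRODUCTION

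Many tasks in control, estimation and learning ask a network of agents to agree on one decision while keeping their data local. A standard model is

$$
\underset{\hat x\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f^i(\hat x)+g(\hat x)\Big\},\tag{1}
$$

where agent $i$ holds the smooth cost $f^i$, and $g$ is convex but possibly nonsmooth. Li et al. [1] solve (1) by a variant of the Alternating Direction Method of Multipliers (ADMM) in which one BFGS step replaces the primal minimization. Their main result, [1, Theorem 1], states that a weighted primal-dual error contracts by an explicit factor at every iteration. A broader family of such methods is developed in [2].

The proof in [1] follows a two-stage scheme used for exact ADMM [3], [4] and for its linearized and quadratic approximations [5], [6]. The first stage shows that the error decreases. The second bounds each block of the error by that decrease. In [1] this takes an estimate of the BFGS increment, a coercivity inequality for the gradient, and five applications of Young's inequality, whose free constants must then be balanced.

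Shorter arguments are known for first order methods. The closest to ours are those of Alghunaim and Sayed [7] and Alghunaim, Yuan and Sayed [8], who cancel the primal-dual cross terms directly; [8] also removes the regularizer by nonexpansiveness. Dirren et al. [9] give concise operator-theoretic proofs. These works use constant step sizes or a fixed preconditioner, and do not cover a curvature matrix that changes at every step.

We borrow three standard ideas. The multipliers are kept in the range of the constraint matrix, as in [1], [4]. The regularizer is handled through the Douglas–Rachford variable [10]. Finally, we test against the primal error plus a small multiple of a lifted multiplier, as is customary in stability proofs for mixed finite elements [11]. No result from these references is needed in our proofs.

**Contributions:** (i) We prove the contraction in a single stage, under one scalar condition on the rate (Theorem 1). (ii) We check that the rate of [1], with two misprints corrected, satisfies this condition whenever it is positive (Corollary 1). (iii) We show that the statement in [1] fails if either correction, or the positivity requirement, is dropped (Section V).

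**Notation:** Subscripts count iterations and superscripts label agents. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. The minimizer of $g(\theta)+\frac1{2\mu}\|\theta-z\|^2$ is $\mathbf{prox}_{\mu g}(z)$.

## II. PRELIMINARIES

### A. Problem formulation

The agents are the vertices of a connected graph whose edges are oriented arbitrarily. For $x=(x^1,\dots,x^m)\in\mathbb R^{md}$, let $F(x)=\sum_i f^i(x^i)$. The signed and unsigned incidence matrices $E_s$ and $E_u$ assign to the edge $(i,j)$ the vectors $x^i-x^j$ and $x^i+x^j$, respectively. The two Laplacians and the degree matrix are

$$
L_s=E_s^\top E_s,\qquad L_u=E_u^\top E_u,\qquad \Delta=\tfrac12(L_s+L_u).
$$

One agent $l$ handles the regularizer, and $C$ is the matrix with $Cx=x^l$. By connectivity, $\ker E_s$ consists of the vectors whose blocks are all equal. Hence (1) amounts to minimizing $F(x)+g(\theta)$ subject to $E_sx=0$ and $Cx=\theta$.

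*Assumption 1.* Each $f^i$ is twice differentiable and $m_fI\preceq\nabla^2f^i\preceq M_fI$, where $0<m_f\le M_f$.

*Assumption 2.* The function $g$ is proper, closed and convex.

### B. The BFGS matrices

Each agent maintains a positive definite BFGS approximation of its local Hessian. These form a block diagonal matrix $B_t$ that obeys the secant equation $B_{t+1}s_t=d_t$, where $s_t=x_{t+1}-x_t$ and $d_t=\nabla F(x_{t+1})-\nabla F(x_t)$. In [1] it is assumed that $B_t\prec\nu I$. We need only the following.

*Assumption 3.* The matrices $B_t$ are symmetric and $0\preceq B_t\preceq\nu I$.

Throughout, $b=\max\{\nu,m_f\}$.

## III. ALGORITHMIC DESCRIPTION

Given $\mu_1,\mu_2,\epsilon>0$, let $H_t=B_t+\frac1{\mu_1}\Delta+\frac1{\mu_2}C^\top C+\epsilon I$. BFGS-ADMM starts with all variables at zero and iterates

$$
x_{t+1}=x_t-H_t^{-1}\Big\{\nabla F(x_t)+E_s^\top\alpha_t+C^\top\lambda_t+\tfrac1{2\mu_1}L_sx_t+\tfrac1{\mu_2}C^\top(Cx_t-\theta_t)\Big\},\tag{2a}
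$$

$$
\theta_{t+1}=\mathbf{prox}_{\mu_2g}(Cx_{t+1}+\mu_2\lambda_t),\tag{2b}
$$

$$
\alpha_{t+1}=\alpha_t+\tfrac1{2\mu_1}E_sx_{t+1},\tag{2c}
$$

$$
\lambda_{t+1}=\lambda_t+\tfrac1{\mu_2}(Cx_{t+1}-\theta_{t+1}).\tag{2d}
$$

We split the matrix in (2a) as

$$
H_t=B_t+P+\Gamma,\qquad P=\tfrac1{2\mu_1}L_u+\epsilon I,\qquad \Gamma=\tfrac1{2\mu_1}L_s+\tfrac1{\mu_2}C^\top C.\tag{3}
$$

Let $p_-$ and $p_+$ be the smallest and largest eigenvalues of $P$, and let $\mu=\max\{2\mu_1,\mu_2\}$. Let $\sigma$ be the smallest eigenvalue of $L_s+C^\top C$, which is positive because $E_sx=0$ and $Cx=0$ force $x=0$. Then

$$
\epsilon\le p_-\le p_+,\qquad \Gamma\succeq\tfrac\sigma\mu I.\tag{4}
$$

In the notation of [1], $p_-=\sigma^G_{\min}/(2\mu_1)+\epsilon$, $p_+=\sigma^G_{\max}/(2\mu_1)+\epsilon$ and $\sigma=\sigma^+_{\min}$.

## IV. CONVERGENCE ANALYSIS

Let $\theta_\star$ be the solution of (1), let $x_\star=(\theta_\star,\dots,\theta_\star)$, and let $\lambda_\star=-\sum_i\nabla f^i(\theta_\star)$. The blocks of $\nabla F(x_\star)+C^\top\lambda_\star$ sum to zero, so this vector is orthogonal to $\ker E_s$. Hence exactly one $\alpha_\star\in\operatorname{range}E_s$ completes the **KKT conditions**

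$$
\nabla F(x_\star)+E_s^\top\alpha_\star+C^\top\lambda_\star=0,\quad \lambda_\star\in\partial g(\theta_\star),\quad E_sx_\star=0,\quad Cx_\star=\theta_\star.\tag{5}
$$

This is the optimum used in [1], and the error denoted there by $\|u_t-u_\star\|_{\mathcal H}^2$ is

$$
V_t=\|x_t-x_\star\|_P^2+\tfrac1{\mu_2}\|\theta_t-\theta_\star\|^2+2\mu_1\|\alpha_t-\alpha_\star\|^2+\mu_2\|\lambda_t-\lambda_\star\|^2.
$$

We first change variables so that a single vector $v$ represents both multipliers.

**Lemma 1.** Let Assumptions 1–3 hold. Fix $t\ge0$ and write $x=x_t-x_\star$, $y=x_{t+1}-x_\star$ and $\theta=\theta_t-\theta_\star$. There exist $v\in\mathbb R^{md}$ and a symmetric matrix $Q$ with $m_fI\preceq Q\preceq M_fI$ such that, for $w=v+y$ and $r=Qx+B_t(y-x)$,

$$
V_t=\|x\|_P^2+\tfrac1{\mu_2}\|\theta\|^2+\|v\|_\Gamma^2,\tag{6a}
$$

$$
V_{t+1}\le\|y\|_P^2+\|w\|_\Gamma^2,\tag{6b}
$$

$$
r+P(y-x)+\Gamma w=\tfrac1{\mu_2}C^\top\theta.\tag{6c}
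$$

*Proof:* See the Appendix.

**Theorem 1.** Let Assumptions 1–3 hold and let $\delta>0$. Suppose that $c_1=p_--M_f/2$ and $c_2=\sigma/\mu-\delta p_+$ are positive and that

$$
\frac{b^2}{c_1}+\delta\Big(p_++\frac1{\mu_2}+2b+\frac{b^2}{c_2}\Big)\le2m_f.\tag{7}
$$

Then, for every $t\ge0$,

$$
V_{t+1}\le\frac1{1+\delta}\,V_t.\tag{8}
$$

*Proof:* In the notation of Lemma 1, set

$$
\xi=y+\delta w,\qquad q=\xi-x,\qquad \eta=\tfrac\delta{1+\delta},\qquad T=\Gamma-\delta P.
$$

By (4), $T\succeq c_2I$. Multiply (6c) by $2\xi^\top$ and substitute

$$
\begin{aligned}
2\xi^\top P(y-x)&=\|y\|_P^2-\|x\|_P^2+\|q\|_P^2-\delta^2\|w\|_P^2,\\
2\xi^\top\Gamma w&=\|y\|_\Gamma^2-\|v\|_\Gamma^2+(1+2\delta)\|w\|_\Gamma^2,\\
2\xi^\top C^\top\theta&\le\|\theta\|^2+\|C\xi\|^2.
\end{aligned}
$$

The squared norms of $x$, $\theta$ and $v$ assemble into $V_t$ by (6a). Subtracting $1+\delta$ times (6b) leaves

$$
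V_t-(1+\delta)V_{t+1}\ge2\xi^\top r+\|q\|_P^2-\tfrac1{\mu_2}\|C\xi\|^2+\|y\|_T^2+\delta\|w\|_T^2.\tag{9}
$$

Since $\xi=y+\delta w$ and $v=w-y$, the last two terms sum to $(1-\eta)\|\xi\|_T^2+\eta\|v\|_T^2$. Moreover, $(1-\eta)T\succeq\frac{1-\eta}{\mu_2}C^\top C-\eta P$ and $\|C\|=1$. Therefore

$$
V_t-(1+\delta)V_{t+1}\ge2\xi^\top r+p_-\|q\|^2-\eta\big(p_++\tfrac1{\mu_2}\big)\|\xi\|^2+\eta c_2\|v\|^2.\tag{10}
$$

It remains to bound $2\xi^\top r$. Put $R=Q-m_fI$. As $\delta w=\eta(\xi+v)$, we have

$$
r=m_f\xi+Rx+(B_t-m_fI)q-\eta B_t(\xi+v).
$$

Here $2\xi^\top Rx=\frac12\|\xi+x\|_R^2-\frac12\|q\|_R^2\ge-\frac{M_f}2\|q\|^2$, and both $B_t$ and $B_t-m_fI$ have norm at most $b$. So the right side of (10) is at least

$$
\Big[2m_f-\eta\big(p_++\tfrac1{\mu_2}+2b\big)\Big]\|\xi\|^2+\Big[c_1\|q\|^2-2b\|\xi\|\|q\|\Big]+\eta\Big[c_2\|v\|^2-2b\|\xi\|\|v\|\Big].
$$

Completing the squares bounds the last two brackets below by $-b^2\|\xi\|^2/c_1$ and $-b^2\|\xi\|^2/c_2$. Since $\eta\le\delta$, condition (7) makes the total nonnegative. ∎

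*Remark 1:* The proof in [1] multiplies the primal update by $y$ alone, and must then recover the dual error in a second stage. Adding $\delta w$ to the test vector produces the term $2\delta\|w\|_\Gamma^2$, which supplies the dual contraction at once. Two further ingredients of [1] also disappear:

- The secant equation is not used. The theorem therefore covers the regularized matrices that [1, Remark 2] proposes for enforcing the bound $\nu$.
- Subgradients at consecutive iterates are never compared. At $t=0$ that comparison requires $0\in\partial g(0)$, which is not among the assumptions.

*Remark 2:* Theorem 1 gives linear convergence whenever $p_->\frac{M_f}2+\frac{b^2}{2m_f}$. One admissible rate is

$$
\delta=\min\Big\{\frac\sigma{2\mu p_+},\ \frac{2m_f-b^2/c_1}{p_++1/\mu_2+2b+2\mu b^2/\sigma}\Big\}.
$$

For the first order variant $B_t=0$, it suffices that $\epsilon>(m_f+M_f)/2$.

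We now recover [1, Theorem 1]. Only arithmetic on the constants remains.

**Corollary 1.** Let Assumptions 1–3 hold, and put $a=\frac{2m_fM_f}{m_f+M_f}$ and $\kappa=M_f/m_f$. Let $\epsilon>2(m_f+M_f)\kappa$, $\zeta\in\big(\frac1a,\frac\epsilon{4M_f^2}\big)$, $\beta,\gamma,\psi,\rho>1$ and $\tau\ge b$. If

$$
\delta=\min\Bigg\{\frac{a-1/\zeta}{p_++\rho/\mu_2},\ \frac{\rho-1}\rho,\ \frac{(\beta-1)\sigma}{\mu\beta}\cdot\frac{p_--\zeta\tau^2}{p_+^2+\frac{\gamma\tau^2(\beta-1)}{\sigma(\gamma-1)}},\ \frac{2\sigma}{(m_f+M_f)\mu\beta\gamma\psi},\ \frac{\sigma\mu_2(\psi-1)}{\mu\beta\gamma\psi}\Bigg\}\tag{11}
$$

is positive, then (8) holds for every $t\ge0$.

*Proof:* Positivity gives $\omega:=\zeta b^2/p_-<1$. The first and third entries of (11) give

$$
\delta\big(p_++\tfrac1{\mu_2}\big)\le a-\tfrac1\zeta,\qquad \delta p_+\le(1-\omega)\tfrac\sigma\mu.
$$

In particular, $c_2\ge\omega\sigma/\mu>0$. Since $\zeta>1/a\ge1/M_f$, we have $p_->4M_f^2\zeta>4M_f$, so $c_1>0$. Multiplying $p_->4M_f^2\zeta$ by $p_->\zeta b^2$ shows that $p_->2M_f\zeta b$. Hence

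$$
\frac{\delta b^2}{c_2}\le\frac{1-\omega}\zeta,\qquad
\frac{b^2}{c_1}\le\frac\omega\zeta\Big(1+\frac{M_f}{p_-}\Big)\le\frac\omega\zeta+\frac{a^2}{4M_f},\qquad
2\delta b\le\frac{a-1/\zeta}{M_f\zeta}\le\frac{a^2}{4M_f}.
$$

Adding these bounds and using $a\le2m_f$, the left side of (7) is at most $a+\frac{a^2}{2M_f}\le a\big(1+\frac{m_f}{M_f}\big)=2m_f$. ∎

*Remark 3:* In [1], $\tau$ is defined inside the proof as $\nu+\min\{M_f,\|d_t\|^2/\|s_t\|^2\}$. This is at least $b$, because the secant equation with $s_t\ne0$ forces $\nu\ge m_f$. Its uniform bound $\nu+M_f$ is also at least $b$, so Corollary 1 covers both choices. The corollary departs from the printed statement in three places:

- The third denominator in (11) is printed with $p_+$ in place of $p_+^2$.
- The first denominator is printed with $\rho/(2\mu_2)$ in place of $\rho/\mu_2$.
- The requirement $\delta>0$, that is, $\zeta\tau^2<p_-$, is left implicit. It holds automatically when $\tau\le2M_f$.

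The terms $p_+^2$ and $\rho/\mu_2$ are the ones that the estimates in [1] actually produce, and the proof there also needs $\delta>0$.

## V. EXAMPLES

We show that each amendment in Remark 3 is necessary. Nothing in Section IV depends on this section.

Take two agents joined by one edge, with $d=1$, $l=1$, $g=0$ and $f^i(\hat x)=\frac12(\hat x-k_i)^2$. Then

$$
p_-=\epsilon,\quad p_+=\epsilon+\tfrac1{\mu_1},\quad \sigma=\tfrac{3-\sqrt5}2,\quad \theta_\star=\tfrac{k_1+k_2}2,\quad \alpha_\star=\tfrac{k_1-k_2}2,\quad\lambda_\star=0.
$$

The iterates satisfy $\theta_t=Cx_t$, $\lambda_t=0$ and $x_1=H_0^{-1}k$, where $k=(k_1,k_2)$. In the first two examples $B_0=I$, so BFGS keeps $B_t=I$ and we may take $\nu=2$.

*Example 1 (the square on $p_+$).* Let $k=(1,-1)$, $m_f=M_f=1$, $\mu_1=5$, $\mu_2=1$ and $\zeta=2$. Fix $\beta,\gamma,\psi,\rho$ and let $\epsilon\to\infty$. With $p_+$ in place of $p_+^2$, the last four entries of (11) have positive limits, so $\delta\sim\frac1{2\epsilon}$.

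On the other hand, $V_0=10$ and $0<\alpha_1\le\frac1{5\epsilon}$, so $V_1\ge10\big(1-\frac1{5\epsilon}\big)^2$. Thus $V_0/V_1-1\le\frac2{5\epsilon}+O(\epsilon^{-2})$, and (8) fails for large $\epsilon$.

*Example 2 (the factor 2).* Let $m_f=1$, $\mu_1=1/36$, $k_1+k_2=2$ and $k_2>0$. Any $M_f\ge1$ is admissible. Choose $M_f,\zeta,\psi$ large and $\beta,\gamma,\rho$ close to $1$, so that

$$
\frac{2(a-1/\zeta)}\rho>3.9,\qquad \frac{18\sigma(\psi-1)}{\beta\gamma\psi}>3.9.
$$

Fix $\epsilon>\max\{15,\,4M_f^2\zeta,\,\zeta\tau^2\}$ and let $\mu_2\to0$. With $\rho/(2\mu_2)$ in place of $\rho/\mu_2$, formula (11) gives $\delta>3.9\mu_2$ for small $\mu_2$.

For fixed $t$, the first agent's iterate is $O(\mu_2)$ and the second agent's iterate tends to a limit $z_t$. By (2a) and (2c), the increments $h_t=z_{t+1}-z_t$ satisfy

$$
(\epsilon+37)h_0=k_2,\qquad(\epsilon+37)h_{t+1}=(\epsilon+18)h_t-18z_{t+1}.
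$$

If all increments were positive, each would fall short of the previous one by at least $18z_1/(\epsilon+37)$, which is impossible. Take the first $t$ with $h_{t+1}\le0$, and scale $k_2$ so that $z_{t+1}=0.1$. Then $0<(\epsilon+18)h_t\le1.8$.

In this example $r=y$ and (6b) is an equality. The computation leading to (9), with $\delta=0$, therefore discards only $\frac1{\mu_2}\|Cy-\theta\|^2=O(\mu_2)$. Since $y\to(-1,-0.9)$,

$$
V_t-V_{t+1}=2\|y\|^2+18\|E_sy\|^2+\|y-x\|_P^2+O(\mu_2)\ \longrightarrow\ 3.8+(\epsilon+18)h_t^2<3.9.
$$

Also $\mu_2V_{t+1}\to1$. Hence $V_t/V_{t+1}-1<3.9\mu_2$ for small $\mu_2$, and (8) fails.

*Example 3 (positivity).* Let $k=(-1,3)$, $m_f=M_f=1$, $\mu_1=1$, $\mu_2=1/30$ and $\epsilon=5$, so that $\epsilon>2(m_f+M_f)\kappa$. Start BFGS from $B_0=NI$ with $N$ large. Assumption 3 holds with $\nu=N+1$, and $x_1=k/N+O(N^{-2})$. Adding the changes in the $x$, $\theta$ and $\alpha$ blocks gives

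$$
V_1-V_0=\frac{-24+60-16}N+O(N^{-2})>0.
$$

So (8) holds for no $\delta>0$, and some condition linking $\epsilon$ to $\nu$ is unavoidable.

## APPENDIX

**Proof of Lemma 1**

By (2c) and $\alpha_0=0$, the vector $\alpha_t-\alpha_\star$ lies in the range of $E_s$. Adding the same vector to every block of $v$ leaves $E_sv$ unchanged and shifts $Cv$ arbitrarily. We can therefore choose $v$ with

$$
E_sv=2\mu_1(\alpha_t-\alpha_\star),\qquad Cv=\mu_2(\lambda_t-\lambda_\star).
$$

This gives (6a), as well as $\Gamma v=E_s^\top(\alpha_t-\alpha_\star)+C^\top(\lambda_t-\lambda_\star)$.

By (2c), (2d) and (5), the vector $w=v+y$ satisfies

$$
E_sw=2\mu_1(\alpha_{t+1}-\alpha_\star),\qquad Cw=(\theta_{t+1}-\theta_\star)+\mu_2(\lambda_{t+1}-\lambda_\star).
$$

In view of (2d), the optimality condition for (2b) reads $\lambda_{t+1}\in\partial g(\theta_{t+1})$. Since $\partial g$ is monotone, the two summands of $Cw$ have a nonnegative inner product. Expanding $\|Cw\|^2$ gives (6b).

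Finally, let $Q=\int_0^1\nabla^2F(x_\star+sx)\,ds$, so that $m_fI\preceq Q\preceq M_fI$ and $\nabla F(x_t)-\nabla F(x_\star)=Qx$. By (5), the expression in braces in (2a) equals $Qx+\Gamma v+\Gamma x-\frac1{\mu_2}C^\top\theta$. By (2a) and (3), it also equals $-(B_t+P+\Gamma)(y-x)$. Equating the two gives (6c). ∎
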